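\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\title{Strong converse exponents for the quantum erasure channel\\ and superadditivity of the R\'enyi coherent information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Above the quantum capacity, the fidelity of every code is now known to decay exponentially. We study the optimal rate of decay for unassisted entanglement generation over the $d$-dimensional erasure channel with erasure probability $0<p<1$. We determine it exactly at all rates above an explicit threshold smaller than $\ln d$, and we find the optimal fidelity itself for $n$ channel uses when the code dimension is at least $d^n$. For $p\le 1/2$ we determine the exponent at every rate up to an additive error $p^2/((1-p)^2d\ln d)$. For $p>1/2$ we find its exact leading behavior as the rate tends to zero, and we prove that the single-letter R\'enyi formula fails at all sufficiently small positive rates. The reason is that, for these $p$ and for orders slightly above one, the sandwiched R\'enyi coherent information is strictly superadditive on three uses of the erasure channel, even for qubits. An appendix shows that no fixed number of channel uses suffices to compute the regularized R\'enyi coherent information for all degradable channels and all orders above one.
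\end{abstract}

\section{Introduction}

The coding theorem of Lloyd, Shor, and Devetak \cite{L97,S02,D05} expresses the quantum capacity of a channel as a regularized coherent information. For degradable channels the regularization can be dropped \cite{DS05}. The standard example of a channel for which one use tells the whole story is the erasure channel \cite{GBP97},
\begin{equation}
\cN_p(\rho)\equiv\gamma\rho+p\,\ket e\bra e,\qquad \gamma\equiv1-p,
\end{equation}
where $\ket e$ is orthogonal to the $d$-dimensional input space. It is degradable for $p\le1/2$ and antidegradable for $p\ge1/2$. Its coherent information is additive for every $p$, and its capacity is $\max\{0,1-2p\}\ln d$ \cite{BDS97}. Throughout, $d\ge2$ and $0<p<1$, and rates are in nats unless stated otherwise.

For a classical channel, the behavior above capacity is completely understood on the exponential scale. Arimoto \cite{A73} bounded the success probability by a single-letter R\'enyi quantity, and Dueck and K\"orner \cite{DK79} showed that the resulting \emph{strong converse exponent} is optimal. Sharma and Warsi \cite{SW13} adapted Arimoto's method to quantum communication. Following the ``pretty strong'' converse of \cite{MW14}, Wilde and Winter \cite{WW14} used this method to prove a strong converse for almost all codes over the erasure channel. They pointed out that the R\'enyi coherent information would settle the matter for all codes if it were additive, and they left its additivity for degradable channels open.

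The strong converse has since been proved without additivity. Kondra et al.\ \cite{K26} obtained it for degradable and antidegradable channels, and Cheng and Tomamichel \cite{CT26} and Beigi and Tomamichel \cite{BT26} for all finite-dimensional channels. For private communication, Cheng, Hirche, and Tomamichel \cite{CHT26} expressed the exact exponent through a regularized R\'enyi quantity. Recent work on the erasure channel treats the second-order rate for $p<1/2$ \cite{W26}, the reliability below capacity \cite{MF26}, and the fidelity for a message of fixed dimension when $p\ge1/2$ \cite{CAS26}. To evaluate the exponent at a fixed rate above capacity, however, one has to return to the additivity question.

In this paper we show that its answer depends on the rate. Write $E(R)$ for the strong converse exponent of $\cN_p$ for entanglement generation.
\begin{enumerate}
\item (High rates, all $p$.) For $R$ at least an explicit $R_*<\ln d$, we have $E(R)=R-\ln\lambda$, where
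\begin{equation}\label{eq:lambda}
\lambda\equiv\tfrac12\Big(p+\gamma d+\sqrt{(\gamma d-p)^2+4\gamma p}\Big).
\end{equation}
The R\'enyi coherent information of order $\infty$ is additive over uses of $\cN_p$, and the maximally entangled input is not optimal for it (Theorem~\ref{thm:high}).
\item (All rates.) For $p\le1/2$, the formula obtained from maximally entangled inputs gives $E(R)$ to within $p^2/(\gamma^2d\ln d)$. For $p>1/2$, a time-shared version of that formula is correct up to an error that vanishes as $d\to\infty$ (Theorem~\ref{thm:all}).
\item (Low rates, $p>1/2$.) As $R\to0$, we have $E(R)\sim\ln(p/\gamma)\,R/\ln(1/R)$. For comparison, the lower bound in \cite[Eq.~(29)]{K26} is of order $(R/\ln(1/R))^2$. Moreover, the sandwiched R\'enyi coherent information is strictly superadditive for orders slightly above one, and $E(R)$ is strictly smaller than its single-letter version for all sufficiently small $R>0$ (Theorems~\ref{thm:super} and~\ref{thm:low}).
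\end{enumerate}
We do not determine $E(R)$ exactly between the capacity and $R_*$.

Our converse bounds start from the estimate of \cite{K26} for the overlap of two decoders. Signed averages of such overlaps are used in \cite{K26,W26}, with weights built from polynomials, and related graph-theoretic bounds appear in \cite{AS26,CAS26}. We use an analytic family of weights and the three-lines theorem instead, which is what gives the sharp constant in item~3. Coherences between single excitations are known to cause superadditivity of the ordinary coherent information when the loss depends on the input letter \cite{F21}. Our input is in the same spirit, but it uses three sites and the subspace \emph{orthogonal} to the $W$ state. Superadditivity of a different R\'enyi quantity, for entanglement-assisted communication and orders below one, was found in \cite{CB26}.

Section~\ref{sec:codes} defines the codes and the exponent, and Section~\ref{sec:renyi} relates them to the R\'enyi coherent information. Section~\ref{sec:converse} proves the bounds for all codes, and Section~\ref{sec:super} proves superadditivity. Appendix~\ref{app:ach} contains the coding theorem that we need. Appendix~\ref{app:deg} shows, for both the sandwiched and the traditional R\'enyi divergence, that degradability does not imply additivity.

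\section{Entanglement generation codes}\label{sec:codes}

In an $(n,M)$ code for a channel $\cN$, Alice prepares a state $\phi_{AA_1\cdots A_n}$ with $\dim A=M$ and sends $A_1,\dots,A_n$ through $\cN^{\otimes n}$. Bob applies a channel $\mathcal D$ with an $M$-dimensional output $\hat B$. The fidelity is
\begin{equation}
F\equiv\bra\Phi\,(\mathcal D\circ\cN^{\otimes n})(\phi)\,\ket\Phi,\qquad
\ket\Phi\equiv M^{-1/2}\sum_{i=0}^{M-1}\ket i_A\ket i_{\hat B}.
\end{equation}
Since $F$ is linear in $\phi$, we take $\phi$ to be pure. Let $F^*(n,R)$ be the supremum of $F$ over codes with $M\ge e^{nR}$, and define
\begin{equation}
E(R)\equiv-\lim_{n\to\infty}\frac1n\ln F^*(n,R),\qquad R\ge0 .
\end{equation}

Running two codes side by side multiplies their dimensions and their fidelities. Hence the limit exists, by Fekete's lemma, and $E$ is midpoint convex. Appending a product state of local dimension $k$ multiplies $M$ by $k$ and divides $F$ by $k$. Thus $E$ is convex, nondecreasing, and $1$-Lipschitz, with $E(0)=0$. By convex duality,
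\begin{equation}\label{eq:dual}
E(R)=\max_{0\le s\le1}\{sR-\Psi(s)\},\qquad
\Psi(s)\equiv\sup_{R\ge0}\{sR-E(R)\}.
\end{equation}
The function $\Psi$ is convex, nonnegative, and nondecreasing, with $\Psi(0)=0$. Directly from the definitions,
\begin{equation}\label{eq:transfer}
M^sF\le K^n\ \text{ for all $(n,M)$ codes}\quad\Longrightarrow\quad\Psi(s)\le\ln K .
\end{equation}

For the erasure channel, let $S\subseteq[n]$ be the set of positions that Bob receives. It has probability $P(S)=\gamma^{|S|}p^{n-|S|}$. Let $\mathcal D_S$ be the decoder restricted to this event, acting on the received systems $A^S$, and put $\Lambda_S\equiv(\mathrm{id}_A\otimes\mathcal D_S^\dagger)(\ket\Phi\bra\Phi)$. This operator acts on $AA^S$, and
\begin{equation}\label{eq:effects}
F=\sum_SP(S)\bra\phi\Lambda_S\ket\phi,\qquad 0\le\Lambda_S\le I,\qquad \Tr_A\Lambda_S=I/M .
\end{equation}

\section{R\'enyi divergence framework for the exponent}\label{sec:renyi}

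For $s\in(0,1]$ we always write
\begin{equation}
\alpha\equiv\frac1{1-s},\qquad\beta\equiv\frac1{1+s}.
\end{equation}
For $X\ge0$ let $\|X\|_q\equiv(\Tr X^q)^{1/q}$. The operator norm is written $\|\cdot\|$. The sandwiched R\'enyi coherent information \cite{MDSFT13,WWY14} of a state $\omega_{AB}$ is $I_\alpha(A\rangle B)_\omega\equiv s^{-1}\ln Q_s(A\rangle B)_\omega$, where
\begin{equation}
Q_s(A\rangle B)_\omega\equiv\min_{\sigma_B}\big\|\sigma_B^{-s/2}\omega_{AB}\,\sigma_B^{-s/2}\big\|_\alpha .
\end{equation}
The minimum is over states whose support contains that of $\omega_B$. For a channel, $Q_s(\cN)$ and $I_\alpha(\cN)$ denote the maxima over pure inputs $\phi_{AA'}$.

We use the following standard facts \cite[Chapter~5]{T16}. The quantity $Q_s$ is multiplicative on product states and continuous in $s$. If $B$ contains a classical flag $x$ with distribution $P$, and $\omega^x$ are the conditional states, then
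\begin{equation}\label{eq:flag}
Q_s(A\rangle B)_\omega=\sum_xP(x)\,Q_s(A\rangle B)_{\omega^x}.
\end{equation}

The next proposition is the quantum counterpart of the regularized formula in \cite{CHT26}; see also \cite{CT26}. We use it as a tool and claim no novelty for it.

\begin{proposition}\label{prop:reg}
For every finite-dimensional channel $\cN$ and every $s\in(0,1]$,
\begin{equation}
\Psi(s)=\sup_{k\ge1}\frac1k\ln Q_s(\cN^{\otimes k}).
\end{equation}
\end{proposition}

The inequality ``$\le$'' follows from \eqref{eq:transfer} and the bound $M^sF\le Q_s(\cN^{\otimes n})$. That bound is the data processing argument of \cite{SW13} and \cite[Section~3]{WW14}, applied to the sandwiched divergence. The inequality ``$\ge$'' is proved in Appendix~\ref{app:ach}.

\subsection{A variational formula}

Let $\psi_{ABE}$ be pure. Complementary marginals of a vector have the same nonzero spectrum, so duality of Schatten norms gives
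\begin{equation}\label{eq:minmax}
Q_s(A\rangle B)_\psi=\min_{\sigma_B}\max_{\tau_E}\ \bra\psi\sigma_B^{-s}\otimes\tau_E^{s}\ket\psi ,
\end{equation}
as in \cite{MDSFT13}, with $\tau_E$ ranging over states. For nonzero $X\ge0$ we also have
\begin{equation}\label{eq:holder}
\min_\sigma\Tr X\sigma^{-s}=\|X\|_\beta,\quad\text{with unique minimizer}\quad\sigma_X=(X/\|X\|_\beta)^\beta .
\end{equation}
Indeed, $\Tr X\sigma^{-s}=\|X\|_\beta\Tr\sigma_X^{1+s}\sigma^{-s}$, and the Petz divergence of two distinct states is positive. Therefore every state $\tau_E$ yields a lower bound
\begin{equation}\label{eq:lower}
Q_s(A\rangle B)_\psi\ge\big\|\Tr_E[\psi_{BE}\,\tau_E^s]\big\|_\beta .
\end{equation}

\subsection{Application to the quantum erasure channel}

By \eqref{eq:flag} and \eqref{eq:holder}, one use of the erasure channel has
\begin{equation}\label{eq:g}
Q_s(\cN_p)=g_s\equiv\max_\rho g_s(\rho),\qquad g_s(\rho)\equiv\gamma\|\rho\|_\beta+p\|\rho\|_\alpha ,
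\end{equation}
where $\rho$ is the input marginal. Pure inputs give $g_s(\rho)=1$, and the maximally mixed input $\pi$ gives $g_s(\pi)=\gamma d^s+pd^{-s}$. Proposition~\ref{prop:reg} implies
\begin{equation}\label{eq:E1}
E(R)\le E_1(R)\equiv\max_{0\le s\le1}\{sR-\ln g_s\}.
\end{equation}
We call $E_1$ the single-letter exponent. It would equal $E$ if $I_\alpha$ were additive over uses of $\cN_p$ for every $\alpha>1$.

\section{Strong converse exponents for all codes}\label{sec:converse}

The following lemma is due to Kondra et al.\ \cite[Eq.~(25)]{K26}. We include a short proof of a version that allows $S=T$.

\begin{lemma}\label{lem:overlap}
For all $S,T\subseteq[n]$, we have $\|\Lambda_S^{1/2}\Lambda_T^{1/2}\|\le d^{|S\cap T|}/M$.
\end{lemma}

\begin{proof}
First let $X_{AB_1}$ and $Y_{AB_2}$ be positive, with $B_1$ and $B_2$ disjoint. For a basis $\{\ket a\}$ of $A$, put $U_a=X^{1/2}\ket a:B_1\to AB_1$ and $V_a=\bra aY^{1/2}:AB_2\to B_2$. Then $X^{1/2}Y^{1/2}=\sum_a(I\otimes V_a)(U_a\otimes I)$. The operator Cauchy--Schwarz inequality gives
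\[
\|X^{1/2}Y^{1/2}\|^2\le\Big\|\sum_aV_aV_a^\dagger\Big\|\,\Big\|\sum_aU_a^\dagger U_a\Big\|=\|\Tr_AY\|\,\|\Tr_AX\| .
\]
Now let $C=A^{S\cap T}$ and $c=\dim C$. Every positive operator $Z$ satisfies $Z\le c\,(\Tr_CZ)\otimes I_C$. Hence $\Lambda_S\le X\equiv c\Tr_C\Lambda_S$, where $X$ acts on $AA^{S\setminus T}$ and $\Tr_AX=c^2I/M$. Take $Y=\Lambda_T$, and note that $\|X^{1/2}Y^{1/2}\|^2=\|Y^{1/2}XY^{1/2}\|$ is monotone in $X$.
\end{proof}

\subsection{The exact exponent at high rates}

The number $\lambda$ in \eqref{eq:lambda} is the largest eigenvalue of
\[
W\equiv\begin{pmatrix}p&\sqrt{\gamma p}\\ \sqrt{\gamma p}&\gamma d\end{pmatrix}.
\]
This is the Gram matrix of the vectors $\sqrt p\,(1,0,\dots,0)$ and $\sqrt\gamma\,(1,\dots,1)$ in $\mathbb R^d$. So $\lambda$ is also the maximum of $pv_0^2+\gamma(\sum_xv_x)^2$ over unit vectors $v=(v_0,\dots,v_{d-1})$. By the eigenvalue equation, the maximum is attained at the positive unit vector with $v_1=\dots=v_{d-1}=(1-p/\lambda)v_0$. Fix this $v$, and define
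\begin{equation}
V\equiv\sum_xv_x,\qquad R_*\equiv\frac{\gamma V^2}{\lambda}\,H(v/V),
\end{equation}
where $H$ denotes entropy. Since $\gamma V^2<\lambda$, we have $R_*<\ln d$.

\begin{theorem}\label{thm:high}
Every $(n,M)$ code for $\cN_p$ satisfies $F\le\lambda^n/M$, and equality is attainable whenever $M\ge d^n$. Moreover, $I_\infty(\cN_p^{\otimes n})=n\ln\lambda$ for all $n$, and
\[
E(R)=R-\ln\lambda\qquad\text{for all }R\ge R_* .
\]
\end{theorem}

\begin{proof}
The operator $\sum_SP(S)\Lambda_S$ has the same norm as the block matrix with blocks $\sqrt{P(S)P(T)}\,\Lambda_S^{1/2}\Lambda_T^{1/2}$. By Lemma~\ref{lem:overlap}, the norms of these blocks are at most the corresponding entries of $W^{\otimes n}/M$. Hence $F\le\lambda^n/M$.

For equality, Alice prepares $n$ copies of $\sum_xv_x\ket x\ket x$, and Bob replaces each erased system by $\ket0$. Both embed their $d^n$-dimensional systems in $\mathbb C^M$. The fidelity is $(\gamma V^2+pv_0^2)^n/M=\lambda^n/M$.

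Let $\rho_*=\mathrm{diag}(v_x^2)$, so that $g_1(\rho_*)=\lambda$. By \eqref{eq:transfer} we have $\Psi(1)\le\ln\lambda$. Proposition~\ref{prop:reg} then gives $I_\infty(\cN_p^{\otimes n})=n\ln\lambda$, and \eqref{eq:dual} gives $E(R)\ge R-\ln\lambda$.

Finally, $\theta\mapsto\ln\|\rho\|_{1/\theta}$ is convex, with derivative $H(\rho^{1/\theta}/\Tr\rho^{1/\theta})$. Sums of log-convex functions are log-convex, so $s\mapsto\ln g_s(\rho_*)$ is convex. The largest eigenvalue of $\rho_*$ is simple, so the term $p\|\rho_*\|_\alpha$ has zero left derivative at $s=1$. The left derivative of $\ln g_s(\rho_*)$ at $s=1$ is therefore $R_*$. For $R\ge R_*$, the maximum of $sR-\ln g_s(\rho_*)$ is at $s=1$, and \eqref{eq:E1} gives $E(R)\le R-\ln\lambda$.
\end{proof}

For qubits, $R_*$ is about $0.69$ bits when $p=1/2$ and about $0.28$ bits when $p=3/4$.

\subsection{An interpolation inequality}

To reach $s<1$, we interpolate between Lemma~\ref{lem:overlap} and the trivial bound $\Lambda_S\le I$.

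\begin{lemma}\label{lem:interp}
Let $0<r<1$, $0<s<1$, and $\eta\equiv r^{1/s}$. For $J\subseteq[n]$ let $\mu(J)\equiv r^{|J|}/(1+r)^n$. Suppose that operators $0\le\Gamma_J\le I$ and numbers $m_J>0$ satisfy
\begin{equation}\label{eq:hyp}
\|\Gamma_J^{1/2}\Gamma_{J'}^{1/2}\|\le\frac{d^{|J\cap J'|}}{\sqrt{m_Jm_{J'}}}\qquad\text{for all }J,J'\subseteq[n].
\end{equation}
Then
\[
\Big\|\sum_J\mu(J)\,m_J^s\,\Gamma_J\Big\|\le K^{sn}
\]
with $K=1+(d+1)\eta$. If $d\eta\le1/2$, this also holds with $K=1+5rd\eta$.
\end{lemma}

\begin{proof}
For complex $u$ with $|u|\le1$, define
\[
T(u)\equiv\frac1{1-ru}\begin{pmatrix}1-r&\sqrt r\,(1-u)\\ \sqrt r\,(1-u)&(1-r)\,u\end{pmatrix}.
\]
Its eigenvectors are $(1,\sqrt r)$ and $(\sqrt r,-1)$, with eigenvalues $1$ and $(u-r)/(1-ru)$. Thus $T(u)$ is unitary when $|u|=1$, and $T(r)$ is the projector onto $(1,\sqrt r)$. For small $u$, the entry that corresponds to a position in $J\cap J'$ is small.

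Fix a unit vector $\phi$. Put $x_J\equiv(\mu(J)m_J^s\bra\phi\Gamma_J\ket\phi)^{1/2}$ and $Z\equiv\sum_Jx_J^2$. We must show that $Z\le K^{sn}$. Consider the function
\[
G(z)\equiv\sum_{J,J'}\big[T(r^{z/s})^{\otimes n}\big]_{JJ'}\,\sqrt{\mu(J)\mu(J')}\,(m_Jm_{J'})^{(z+s)/2}\,\bra\phi\Gamma_J\Gamma_{J'}\ket\phi ,
\]
which is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$.

At $z=s$, the matrix entry equals $\sqrt{\mu(J)\mu(J')}$. Hence
\[
G(s)=\Big\|\sum_J\mu(J)m_J^s\Gamma_J\ket\phi\Big\|^2\ge Z^2 .
\]

On the line $\operatorname{Re}z=0$, the matrix with entries $[T(r^{z/s})^{\otimes n}]_{JJ'}(m_Jm_{J'})^{z/2}$ is unitary. Since $\Gamma_J^2\le\Gamma_J$,
\[
|G(z)|\le\sum_J\mu(J)m_J^s\,\|\Gamma_J\ket\phi\|^2\le Z .
\]

On the line $\operatorname{Re}z=1$, the number $u=r^{z/s}$ has modulus $\eta$. Write $a\equiv|1-ru|$. By \eqref{eq:hyp},
\[
|G(z)|\le\sum_{J,J'}[B^{\otimes n}]_{JJ'}\,x_Jx_{J'}\le\|B\|^nZ,\qquad
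B\equiv\frac1a\begin{pmatrix}1-r&\sqrt r\,|1-u|\\ \sqrt r\,|1-u|&(1-r)\,d\eta\end{pmatrix}.
\]
If $\|B\|\le K$ on this line, then the three-lines theorem gives $Z^2\le Z^{1-s}(K^nZ)^s$, which is the claim.

It remains to bound $\|B\|$. From $a\ge1-r\eta\ge1-r$ we obtain
\[
|1-u|\le a+(1-r)\eta\le a(1+\eta),\qquad 1-r\le(1-r)(a+r\eta)\le a(1-r+r\eta).
\]
The matrix $B$ is symmetric with nonnegative entries. The Schur test with the vector $(1,y\sqrt r)$, for any $y>0$, gives
\[
\|B\|\le\max\Big\{1-r+r\eta+ry(1+\eta),\ \frac{1+\eta}y+d\eta\Big\}.
\]
The choice $y=1$ yields $1+(d+1)\eta$. If $d\eta\le1/2$, then $\eta\le1/4$, and we choose $y=(1+\eta)/(1-d\eta)$. The second term is then $1$, and the first is
\[
1+r\eta+r\eta\,\frac{2+\eta+d}{1-d\eta}\le1+r\eta\,(2d+\tfrac{11}2)\le1+5rd\eta .\qedhere
\]
\end{proof}

\subsection{The exponent at all rates, up to a small error}

Using only pure and maximally mixed inputs in \eqref{eq:E1} gives $E\le E_1\le E_0$, where
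\begin{equation}
E_0(R)\equiv\max_{0\le s\le1}\{sR-\Psi_0(s)\},\qquad\Psi_0(s)\equiv\ln\max\{1,\gamma d^s+pd^{-s}\}.
\end{equation}

\begin{theorem}\label{thm:all}
For $0<s<1$, let $w\equiv d\,(\gamma/p)^{1/s}$. Then the erasure channel satisfies
\begin{equation}\label{eq:sandwich}
0\le\Psi(s)-\Psi_0(s)\le s\ln\Big(1+\frac{d+1}d\min\{w,1/w\}\Big).
\end{equation}
Moreover, for every $R\ge0$,
\begin{equation}\label{eq:uniform}
0\le E_0(R)-E(R)\le
\begin{cases}
\dfrac{p^2}{\gamma^2\,d\ln d}&\text{if }p\le1/2,\\[3mm]
\max\Big\{\dfrac{2\ln(p/\gamma)}{\ln d},\ \dfrac2{\sqrt d}\Big\}&\text{if }p>1/2 .
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
The lower bounds follow from Proposition~\ref{prop:reg}. Since $g_s(\pi)-1=(d^s-1)(\gamma-pd^{-s})$, we have $g_s(\pi)\ge1$ exactly when $w\ge1$.

Suppose first that $w\le1$. Then $r=\gamma/p<1$ and $\Psi_0(s)=0$. Apply Lemma~\ref{lem:interp} to the received sets: take $J=S$, $\Gamma_J=\Lambda_S$, and $m_J=M$. Here $\mu=P$ and $\eta=w/d$, so
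\[
M^sF\le\big(1+(d+1)w/d\big)^{sn}.
\]

Suppose next that $w\ge1$. We apply the lemma to the erased sets: take
\[
J=S^c,\qquad\Gamma_J=\Lambda_S,\qquad m_J=Md^{\,n-2|S|},\qquad r=(p/\gamma)\,d^{-2s}.
\]
Then $\eta=1/(dw)$, and in particular $r<1$. Hypothesis \eqref{eq:hyp} follows from Lemma~\ref{lem:overlap} and the identity $|S\cap T|=|S|+|T|-n+|S^c\cap T^c|$. Also $M^sP(S)=g_s(\pi)^n\mu(J)m_J^s$. Hence
\begin{equation}\label{eq:tilted}
M^sF\le g_s(\pi)^nK^{sn},
\end{equation}
with $K=1+(d+1)/(dw)$. In both cases, \eqref{eq:transfer} gives \eqref{eq:sandwich}.

By \eqref{eq:dual} and the continuity of $\Psi_0$, we have $E_0(R)-E(R)\le\sup_{0<s<1}\{\Psi(s)-\Psi_0(s)\}$. If $p\le1/2$, then $w\ge d$ and $d\eta=1/w\le1/2$. So \eqref{eq:tilted} also holds with $K=1+5rd\eta$, and
\[
\Psi(s)-\Psi_0(s)\le\frac{5s\,d^{-2s}}d\,(p/\gamma)^{1+1/s}\le\frac{p^2}{\gamma^2\,d\ln d}.
\]
Here we used $sd^{-2s}\le1/(2e\ln d)$ and $5<2e$.

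If $p>1/2$, the right side of \eqref{eq:sandwich} is always at most $s$. For $s\ge2\ln(p/\gamma)/\ln d$ we have $w\ge\sqrt d$, and then it is at most $2/\sqrt d$.
\end{proof}

\begin{remark}
For $p\le1/2$, the Gibbs variational principle and the minimax theorem give
\[
E_0(R)=\min_{0\le q\le1}\Big\{D(q\|p)+\max\{0,R-(1-2q)\ln d\}\Big\},
\]
where $D$ is the binary relative entropy. Thus, up to the error in \eqref{eq:uniform}, the best strategy is to design a code for an erasure fraction $q$ and hope that this fraction occurs. Some error is unavoidable, since $\lambda>g_1(\pi)$.
\end{remark}

\section{Superadditivity for the erasure channel}\label{sec:super}

Throughout this section $d\ge2$ and $p>1/2$ are fixed. We write $r\equiv\gamma/p<1$ and $L\equiv\ln(p/\gamma)$. Implied constants may depend on $p$ and $d$.

\begin{theorem}\label{thm:super}
For every $d\ge2$ and $1/2<p<1$, we have $I_\alpha(\cN_p)>0$ for $\alpha>1$ close to one, and
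\[
\liminf_{\alpha\downarrow1}\ \frac{I_\alpha(\cN_p^{\otimes3})}{3\,I_\alpha(\cN_p)}\ \ge\ 1+\frac{p(1-p)}2\ln\frac43\ >\ 1 .
\]
\end{theorem}

The proof has two parts. We first locate the global optimum for one channel use, and then improve on its third tensor power.

\subsection{One channel use}

\begin{lemma}\label{lem:single}
For all sufficiently small $s>0$, any maximizer in \eqref{eq:g} has spectrum $(1-(d-1)x,x,\dots,x)$, where $x=x(s)$ satisfies $x^{-s}\to1/r$ as $s\to0$. Furthermore,
\begin{align}
g_s&=1+(d-1)\big[\gamma(1+s)x^\beta+p(1-s)x^\alpha-x\big]+O(x^2)\label{eq:gexp}\\
&=1+(d-1)\,s\,x\,\big(p-\gamma+o(1)\big).\label{eq:gasym}
\end{align}
\end{lemma}

\begin{proof}
Let $\rho$ be a maximizer. It has full rank, because $\beta<1$ makes the derivative of $\|\rho\|_\beta$ infinite at a zero eigenvalue. The objective is homogeneous of degree one, so the Lagrange multiplier is $g_s$. Using $\beta-1=-s\beta$ and $\alpha-1=s\alpha$, we find that for every eigenvalue $\rho_j$ the number $u=\rho_j^{-s}\ge1$ is a root of
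\begin{equation}\label{eq:stat}
f_s(u)\equiv\gamma\,\|\rho\|_\beta^{s\beta}\,u^\beta+p\,\|\rho\|_\alpha^{-s\alpha}\,u^{-\alpha}-g_s .
\end{equation}
Both $\|\rho\|_\beta$ and $g_s$ lie in $[1,d^s]$, and $\|\rho\|_\alpha$ lies in $[d^{-s},1]$. So the roots stay bounded as $s\to0$. On compact subsets of $[1,\infty)$, the function $f_s$ converges to $\gamma u+p/u-1$ together with its derivative. The limit has two simple roots, $1$ and $1/r$. For small $s$, then, $f_s$ has at most one root near each of these points and no others in $[1,\infty)$.

The largest eigenvalue has $u\le d^s\to1$. Let $k$ be its multiplicity. Any other eigenvalues share a value $x$ with $x^{-s}\to1/r$. Consequently,
\begin{equation}\label{eq:x}
x=e^{-(L+o(1))/s},\qquad x^{\beta-1}\to1/r,\qquad x^{\alpha-1}\to r .
\end{equation}
If $k\ge2$, then
\[
g_s=\gamma k^s+pk^{-s}+o(s)=1-s(p-\gamma)\ln k+o(s)<1 ,
\]
which is impossible. So $k=1$.

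By \eqref{eq:x}, both $x^\beta$ and $x^\alpha$ are $O(x)$. Expanding the two norms gives \eqref{eq:gexp}, and shows that both norms and $g_s$ are $1+O(x)$. The equation $f_s(x^{-s})=0$ therefore says that $\gamma x^\beta+px^\alpha=x+O(x^2)$. The bracket in \eqref{eq:gexp} is then $s(\gamma x^\beta-px^\alpha)+O(x^2)$. Since $x=o(s)$, \eqref{eq:gasym} follows from \eqref{eq:x}.
\end{proof}

\subsection{Three channel uses}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Let $x$ be as in Lemma~\ref{lem:single}, and let
\[
C\equiv\begin{pmatrix}1&-\frac12&-\frac12\\-\frac12&1&-\frac12\\-\frac12&-\frac12&1\end{pmatrix}\ge0 .
\]
For $a\in\{1,2,3\}$ and $1\le j\le d-1$, let $\ket{a;j}$ be the three-qudit basis state with letter $j$ at position $a$ and $0$ elsewhere. Alice uses a purification of
\begin{equation}\label{eq:input}
\rho^{(3)}\equiv\big(1-3(d-1)x\big)\ket{000}\bra{000}+x\sum_{j=1}^{d-1}\sum_{a,b=1}^3C_{ab}\,\ket{a;j}\bra{b;j}.
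\end{equation}

For $T\subseteq\{1,2,3\}$, let $C_T$ be the principal submatrix on $T$. We regard $C_T\otimes I_{d-1}$ as an operator on the span of the basis states of $A^T$ with exactly one nonzero letter. We write $\ket{\mathbf 0}$ for the all-zero state.

Fix the received set $S$, so that the environment holds $A^{S^c}$. In \eqref{eq:lower} choose
\[
\tau=(1-t)\ket{\mathbf 0}\bra{\mathbf 0}\ \oplus\ (xC_{S^c})^\alpha\otimes I_{d-1},\qquad t\equiv(d-1)x^\alpha\Tr C_{S^c}^\alpha=O(x).
\]
This state preserves the number of nonzero letters. So the terms of \eqref{eq:input} with exactly one of $a,b$ in $S$ do not contribute to $\Tr_{A^{S^c}}[\rho^{(3)}\tau^s]$. Using $1+s\alpha=\alpha$, we obtain
\[
\Tr_{A^{S^c}}[\rho^{(3)}\tau^s]=\omega_0\ket{\mathbf 0}\bra{\mathbf 0}\ \oplus\ (1-t)^s\,x\,C_S\otimes I_{d-1},
\]
where
\[
\omega_0=\big(1-3(d-1)x\big)(1-t)^s+t=1-3(d-1)x+(1-s)t+O(x^2).
\]
The quasi-norm $\|\cdot\|_\beta$ of this operator is $\omega_0+(1+s)(d-1)x^\beta\Tr C_S^\beta+O(x^2)$. Averaging over $S$ with \eqref{eq:flag} gives
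\begin{equation}\label{eq:Q3}
Q_s(\cN_p^{\otimes3})\ge1+(d-1)\Big[(1+s)x^\beta\,\EE\Tr C_S^\beta+(1-s)x^\alpha\,\EE\Tr C_{S^c}^\alpha-3x\Big]+O(x^2).
\end{equation}
By \eqref{eq:gexp}, $g_s^3$ equals the same expression with the two traces replaced by $|S|$ and $|S^c|$.

Put $c(T)\equiv\Tr C_T\ln C_T$. Then
\[
\Tr C_T^\beta=|T|-s\,c(T)+O(s^2),\qquad\Tr C_T^\alpha=|T|+s\,c(T)+O(s^2).
\]
Subtracting $g_s^3$ from \eqref{eq:Q3} and using \eqref{eq:x}, we find
\begin{equation}\label{eq:gain}
Q_s(\cN_p^{\otimes3})-g_s^3\ge(d-1)\,s\,x\,\Big[r\,\EE\,c(S^c)-r^{-1}\,\EE\,c(S)+o(1)\Big].
\end{equation}

We have $c(T)=0$ for $|T|\le1$. The spectrum of $C_T$ is $(\frac32,\frac12)$ for $|T|=2$, and $(\frac32,\frac32,0)$ for $|T|=3$. The corresponding values of $c(T)$ are
\[
c_2=\tfrac32\ln3-2\ln2,\qquad c_3=3\ln\tfrac32,\qquad\text{so that}\quad c_3-3c_2=\tfrac32\ln\tfrac43 .
\]
Therefore
\begin{align*}
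r\,\EE\,c(S^c)-r^{-1}\,\EE\,c(S)&=\frac\gamma p\big(3p^2\gamma\,c_2+p^3c_3\big)-\frac p\gamma\big(3\gamma^2p\,c_2+\gamma^3c_3\big)\\
&=\gamma p\,(p-\gamma)(c_3-3c_2).
\end{align*}
By \eqref{eq:gasym}, $3\ln g_s=3(d-1)sx\,(p-\gamma+o(1))>0$. Combining this with \eqref{eq:gain} gives
\[
\frac{\ln Q_s(\cN_p^{\otimes3})}{3\ln g_s}\ge1+\frac{\gamma p}3(c_3-3c_2)+o(1).\qedhere
\]
\end{proof}

\begin{remark}
The sign of the coherences matters. With the all-ones matrix in place of $C$, which corresponds to a $W$ state, one gets $c_3-3c_2=3\ln(3/4)<0$. Note also that the gain in Theorem~\ref{thm:super} is a fixed fraction of a quantity that is itself exponentially small in $1/(\alpha-1)$.
\end{remark}

\subsection{The exponent at low rates}

\begin{theorem}\label{thm:low}
For every $d\ge2$ and $1/2<p<1$,
\[
E(R)=\big(1+o(1)\big)\,\frac{R\,\ln(p/\gamma)}{\ln(1/R)}\qquad\text{as }R\downarrow0 .
\]
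Moreover, $E(R)<E_1(R)$ for all sufficiently small $R>0$.
\end{theorem}

\begin{proof}
For small $s$, Proposition~\ref{prop:reg} and \eqref{eq:sandwich} give $\ln g_s\le\Psi(s)\le s(d+1)e^{-L/s}$. Together with \eqref{eq:gasym} and \eqref{eq:x}, this shows that
\[
\Psi(s)=e^{-(L+o(1))/s}\qquad\text{as }s\to0 .
\]
Fix $\delta\in(0,1)$ and let $s_\pm\equiv(1\pm\delta)L/\ln(1/R)$. Then $\Psi(s_\pm)=R^{1/(1\pm\delta)+o(1)}$. In particular $\Psi(s_-)=o(s_-R)$, so \eqref{eq:dual} gives $E(R)\ge(1-o(1))s_-R$. On the other hand, $\Psi(s)/s$ is nondecreasing, and it exceeds $R$ at $s=s_+$ when $R$ is small. Only $s\le s_+$ can then attain the maximum in \eqref{eq:dual}, so $E(R)\le s_+R$. Since $\delta$ is arbitrary, the first claim follows.

Let $s$ be a subgradient of $E$ at a small $R>0$. Convexity gives $0<E(R)/R\le s\le E(2R)/R$, and the last quantity tends to zero with $R$. So Theorem~\ref{thm:super} and Proposition~\ref{prop:reg} give $\Psi(s)>\ln g_s$ once $R$ is small enough. Then
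\[
E(R)=sR-\Psi(s)<sR-\ln g_s\le E_1(R).\qedhere
\]
\end{proof}

\section{Conclusion}

At rates $R\ge R_*$, the strong converse exponent of every erasure channel is given by the single-letter R\'enyi formula. At all rates, that formula is accurate up to an error that vanishes as the input dimension grows. Nevertheless it is false at small positive rates whenever $p>1/2$, although the ordinary coherent information of these channels is additive.

Our arguments leave two questions. The first is whether $I_\alpha$ is additive over uses of the erasure channel for all $p\le1/2$ and all finite $\alpha>1$. Theorem~\ref{thm:all} limits the size of any violation, and Appendix~\ref{app:deg} shows that a proof would have to use more than degradability. The second is whether some finite block length attains the regularized quantity when $p>1/2$. The construction \eqref{eq:input} makes sense for a correlation matrix $C$ of any size, and we do not know the best choice.

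\appendix

\section{Achievability of the regularized exponent}\label{app:ach}

We prove the inequality ``$\ge$'' in Proposition~\ref{prop:reg}. Fix $k$ and a pure input to $\cN^{\otimes k}$, and let $\psi_{ABE}$ be the output of an isometric extension. With $Q\equiv Q_s(A\rangle B)_\psi$, we must show that $k\Psi(s)\ge\ln Q$. We may assume $Q>1$, since $\Psi\ge0$. We may also assume $s<1$, since $\Psi$ is nondecreasing and $Q_s$ is continuous in $s$. Restrict $B$ and $E$ to the supports of $\psi_B$ and $\psi_E$.

\paragraph{A tilted state.}
Let $X_E(\sigma)\equiv\Tr_{AB}[\sigma_B^{-s/2}\psi\,\sigma_B^{-s/2}]$, so that $Q=\min_\sigma\|X_E(\sigma)\|_\alpha$. The objective diverges as $\sigma$ becomes singular, so it has a minimizer $\sigma>0$. Define the state $\tau\equiv(X_E(\sigma)/Q)^\alpha>0$, and let $Y_B\equiv\Tr_E[\psi_{BE}\tau^s]$.

By H\"older's inequality, $\Tr Y_B\sigma'^{-s}\le\|X_E(\sigma')\|_\alpha$ for all states $\sigma'>0$, with equality at $\sigma'=\sigma$. Both sides are differentiable, so $\sigma$ is also a stationary point of the left side. The left side is convex, so $\sigma$ minimizes it, and \eqref{eq:holder} gives $\sigma=(Y_B/Q)^\beta$. It follows that
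\[
\ket\chi\equiv Q^{-1/2}\,\big(\sigma^{-s/2}\otimes\tau^{s/2}\big)\ket\psi
\]
is a unit vector with marginals $\chi_B=\sigma$ and $\chi_E=\tau$. Put $R_0\equiv H(\sigma)-H(\tau)$. Jensen's inequality gives $1=Q\bra\chi\sigma^s\otimes\tau^{-s}\ket\chi\ge Qe^{-sR_0}$, so $R_0>0$.

Fix $\delta>0$. Let $\Pi_B$ project onto the eigenspaces of $\sigma^{\otimes n}$ with eigenvalues between $e^{-n(H(\sigma)+\delta)}$ and $e^{-n(H(\sigma)-\delta)}$. Define $\Pi_E$ likewise for $\tau^{\otimes n}$, and let $\ket\xi\equiv(\Pi_B\otimes\Pi_E)\ket\chi^{\otimes n}$. Then $\langle\xi|\xi\rangle\to1$, and
\begin{gather}
\|\xi_{B^n}\|\le e^{-n(H(\sigma)-\delta)},\qquad\|\xi_{E^n}\|\le e^{-n(H(\tau)-\delta)},\qquad b\equiv\Tr\Pi_E\le e^{n(H(\tau)+\delta)},\label{eq:typ}\\
\langle\xi|\psi^{\otimes n}\rangle\ge Q^{n/2}\,e^{-ns(R_0+2\delta)/2}\,\langle\xi|\xi\rangle .\label{eq:ov}
\end{gather}

\paragraph{The code.}
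Let $M\equiv\lceil e^{nR_0}\rceil$, and let $G:A^n\to\hat A\cong\mathbb C^M$ be a linear map. Put $\ket{\psi'}\equiv G\ket\psi^{\otimes n}$ and $\ket{\xi'}\equiv G\ket\xi$. Because $G$ acts only on the reference, $\psi'$ is, up to normalization, the output of a valid input to $\cN^{\otimes kn}$.

If $\xi'\ne0$, the operator $\Lambda\equiv\xi'_{\hat AB^n}/(M\|\xi'_{B^n}\|)$ satisfies $\Tr_{\hat A}\Lambda\le I/M$. By the Choi correspondence, there is a decoder $\mathcal D$ with $\Lambda\le(\mathrm{id}\otimes\mathcal D^\dagger)(\ket\Phi\bra\Phi)$. Also $\ket{\xi'}\bra{\xi'}\le b\,\xi'_{\hat AB^n}\otimes I_{E^n}$, since $\xi'_{E^n}$ has rank at most $b$. Writing $F^*\equiv F^*(kn,R_0/k)$, we conclude that for every $G$,
\begin{equation}\label{eq:oneG}
|\langle\xi'|\psi'\rangle|^2\le F^*\,Mb\,\|\xi'_{B^n}\|\,\langle\psi'|\psi'\rangle .
\end{equation}

\paragraph{Averaging.}
Let $G$ have independent real Gaussian entries with mean zero and variance $1/M$. Then $\EE\langle\psi'|\psi'\rangle=1$ and $\EE\langle\xi'|\psi'\rangle=\langle\xi|\psi^{\otimes n}\rangle$.

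We use the following bound \cite[Section~4.1]{Tr15}. If $Z=\sum_ig_iZ_i$, with fixed $d_1\times d_2$ matrices $Z_i$ and independent standard Gaussians $g_i$, then
\[
\EE\|Z\|^2\le2\big(1+\ln(d_1+d_2)\big)\max\big\{\|\EE ZZ^\dagger\|,\|\EE Z^\dagger Z\|\big\}.
\]
Regard $\xi'$ as a matrix $Z$ with rows indexed by $B^n$ and columns by $\hat AE^n$. Then $\|Z\|^2=\|\xi'_{B^n}\|$, while $\|\EE ZZ^\dagger\|=\|\xi_{B^n}\|$ and $\|\EE Z^\dagger Z\|=\|\xi_{E^n}\|/M$. By \eqref{eq:typ},
\[
Mb\ \EE\|\xi'_{B^n}\|\le O(n)\,e^{2n\delta}.
\]
Take square roots in \eqref{eq:oneG}, average over $G$, and apply the Cauchy--Schwarz inequality. With \eqref{eq:ov}, this gives $F^*\ge Q^ne^{-nsR_0-4n\delta}/O(n)$. Letting $n\to\infty$ and then $\delta\to0$, we obtain $kE(R_0/k)\le sR_0-\ln Q$. Hence $k\Psi(s)\ge\ln Q$. \qed

\section{Degradability does not imply additivity}\label{app:deg}

Wilde and Winter \cite{WW14} raised the additivity question for both the sandwiched and the traditional (Petz) divergence. In this appendix $1<\alpha\le2$, and $D_\alpha$ is either one. We put $I_\alpha(A\rangle B)_\omega\equiv\min_\sigma D_\alpha(\omega_{AB}\|I_A\otimes\sigma_B)$ and $Q_s\equiv e^{sI_\alpha}$.

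In both cases $Q_s$ is multiplicative on product states, obeys data processing on $B$, and satisfies \eqref{eq:flag} \cite[Chapter~5]{T16}. The last two properties make it convex, so mixed inputs cannot increase the value for a channel. Choosing $\sigma_{BC}=\sigma_B\otimes I_C/\dim C$ shows that
\begin{equation}\label{eq:dim}
Q_s(A\rangle BC)\le(\dim C)^s\,Q_s(AC\rangle B).
\end{equation}

\begin{theorem}\label{thm:deg}
Fix either divergence.
\begin{enumerate}
\item For every finite-dimensional channel $\cM$, every $\alpha\in(1,2]$, and every $\delta>0$, there are a finite-dimensional degradable channel $\cN$ and a constant $c$ such that
\[
0\le\frac1nI_\alpha(\cN^{\otimes n})-\frac1nI_\alpha(\cM^{\otimes n})-c\le\delta\qquad\text{for all }n\ge1 .
\]
\item For every $k$ there is $\alpha_k\in(1,2]$ such that, for each $\alpha\in(1,\alpha_k)$, some degradable channel $\cN$ satisfies
\[
\max_{n\le k}\frac1nI_\alpha(\cN^{\otimes n})<\sup_n\frac1nI_\alpha(\cN^{\otimes n}).
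\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cM^c$ be a complement of $\cM$, with output dimension $d_E$. For an integer $D$, define
\[
\cN\equiv\tfrac12\,(\cM\otimes\mathrm{id}_D)\ \oplus\ \tfrac12\,(\cM^c\otimes\Tr_D).
\]
The two branches are complements of each other. Thus $\cN$ is its own complement up to relabeling the flag, and so it is degradable.

For a lower bound, use an optimal input for $\cM^{\otimes n}$ together with maximally entangled states on the $D$-dimensional inputs. Keeping only the term of \eqref{eq:flag} in which every use takes the first branch gives
\[
Q_s(\cN^{\otimes n})\ge2^{-n}D^{sn}\,Q_s(\cM^{\otimes n}).
\]

For an upper bound, consider a term in which $j$ uses take the second branch. Bob then holds the outputs of $n-j$ copies of $\cM$ and a further system of dimension $D^{n-j}d_E^{\,j}$. By \eqref{eq:dim} and convexity, the value of $Q_s$ in this term is at most $(D^{n-j}d_E^{\,j})^sQ_s(\cM^{\otimes(n-j)})$. Since $Q_s(\cM)\ge1$, we have $Q_s(\cM^{\otimes(n-j)})\le Q_s(\cM^{\otimes n})$. Summing over the terms,
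\[
Q_s(\cN^{\otimes n})\le2^{-n}(D^s+d_E^s)^n\,Q_s(\cM^{\otimes n}).
\]
Part~1 follows with $c=\ln D-s^{-1}\ln2$ and $D$ sufficiently large.

For part~2 we use the theorem of Cubitt et al.\ \cite{C15}: for every $k$ there is a finite-dimensional channel $\cM$ with positive quantum capacity such that $\cM^{\otimes k}$ has zero coherent information. The same is then true of $\cM^{\otimes n}$ for $n\le k$.

As $\alpha\downarrow1$, the quantity $I_\alpha$ decreases to the coherent information for each input. It is upper semicontinuous on the compact set of inputs, so the maxima converge as well. Hence $\max_{n\le k}\frac1nI_\alpha(\cM^{\otimes n})\to0$, whereas $\sup_n\frac1nI_\alpha(\cM^{\otimes n})$ is always at least the capacity of $\cM$. For $\alpha$ close enough to one these two numbers differ. Now apply part~1 with $\delta$ smaller than their difference.
\end{proof}

\begin{thebibliography}{99}
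\small
\bibitem{AS26} R.~G. Ahmed and G.~Smith. Distributed monogamy of entanglement limits quantum channel simulation. arXiv:2607.08591, 2026.
\bibitem{A73} S.~Arimoto. On the converse to the coding theorem for discrete memoryless channels. \emph{IEEE Trans. Inf. Theory} 19:357, 1973.
\bibitem{BT26} S.~Beigi and M.~Tomamichel. Strong converses for quantum channel capacities from blowing-up lemmata. arXiv:2609.11771, 2026.
\bibitem{BDS97} C.~H. Bennett, D.~P. DiVincenzo, and J.~A. Smolin. Capacities of quantum erasure channels. \emph{Phys. Rev. Lett.} 78:3217, 1997.
\bibitem{CAS26} C.~Castro-Landolt, R.~G. Ahmed, and G.~Smith. Optimal fidelity over zero-capacity erasure channels. arXiv:2611.30902, 2026.
\bibitem{CB26} H.-C. Cheng and M.~Berta. Superadditivity for entanglement-assisted communication. arXiv:2607.15151, 2026.
\bibitem{CHT26} H.-C. Cheng, C.~Hirche, and M.~Tomamichel. The exact strong converse exponent for private communication over quantum channels. arXiv:2609.38144, 2026.
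\bibitem{CT26} H.-C. Cheng and M.~Tomamichel. No information transmission through quantum channels above capacity. arXiv:2609.08998, 2026.
\bibitem{C15} T.~Cubitt, D.~Elkouss, W.~Matthews, M.~Ozols, D.~P\'erez-Garc\'ia, and S.~Strelchuk. Unbounded number of channel uses may be required to detect quantum capacity. \emph{Nat. Commun.} 6:6739, 2015.
\bibitem{D05} I.~Devetak. The private classical capacity and quantum capacity of a quantum channel. \emph{IEEE Trans. Inf. Theory} 51:44, 2005.
\bibitem{DS05} I.~Devetak and P.~W. Shor. The capacity of a quantum channel for simultaneous transmission of classical and quantum information. \emph{Commun. Math. Phys.} 256:287, 2005.
\bibitem{DK79} G.~Dueck and J.~K\"orner. Reliability function of a discrete memoryless channel at rates above capacity. \emph{IEEE Trans. Inf. Theory} 25:82, 1979.
\bibitem{F21} S.~N. Filippov. Capacity of trace decreasing quantum operations and superadditivity of coherent information for a generalized erasure channel. \emph{J. Phys. A} 54:255301, 2021.
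\bibitem{GBP97} M.~Grassl, T.~Beth, and T.~Pellizzari. Codes for the quantum erasure channel. \emph{Phys. Rev. A} 56:33, 1997.
\bibitem{K26} T.~V. Kondra, R.~Brinster, H.~Kampermann, D.~Bru\ss, and N.~Wyderka. Sharp quantum capacity thresholds: Exponential strong converses for degradable and antidegradable channels. arXiv:2608.01308, 2026.
\bibitem{L97} S.~Lloyd. Capacity of the noisy quantum channel. \emph{Phys. Rev. A} 55:1613, 1997.
\bibitem{MF26} H.~Mao and K.~Fang. Reliability of quantum communication over erasure channels. arXiv:2611.24054, 2026.
\bibitem{MW14} C.~Morgan and A.~Winter. ``Pretty strong'' converse for the quantum capacity of degradable channels. \emph{IEEE Trans. Inf. Theory} 60:317, 2014.
\bibitem{MDSFT13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel. On quantum R\'enyi entropies: A new generalization and some properties. \emph{J. Math. Phys.} 54:122203, 2013.
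\bibitem{SW13} N.~Sharma and N.~A. Warsi. Fundamental bound on the reliability of quantum information transmission. \emph{Phys. Rev. Lett.} 110:080501, 2013.
\bibitem{S02} P.~W. Shor. The quantum channel capacity and coherent information. MSRI Workshop on Quantum Computation, 2002.
\bibitem{T16} M.~Tomamichel. \emph{Quantum Information Processing with Finite Resources}. Springer, 2016.
\bibitem{Tr15} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8:1, 2015.
\bibitem{W26} M.~M. Wilde. Second-order asymptotics for the quantum and private capacities of the erasure channel. arXiv:2611.32395, 2026.
\bibitem{WW14} M.~M. Wilde and A.~Winter. Strong converse for the quantum capacity of the erasure channel for almost all codes. In \emph{Proc. TQC 2014}. arXiv:1402.3626.
\bibitem{WWY14} M.~M. Wilde, A.~Winter, and D.~Yang. Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy. \emph{Commun. Math. Phys.} 331:593, 2014.
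\end{thebibliography}

\end{document}
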